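\documentclass[pre,aps,10pt,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Real-Time Dynamics of Quantum $K$-Satisfiability at Large $K$:\\
Near-Satisfying Assignments up to the Algorithmic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Schr\"odinger dynamics of random $K$-Satisfiability in a uniform, time-dependent transverse
field, for times independent of the number of spins. We derive real-time cavity equations with rigorous
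error bounds; for large $K$ the order parameter is one complex amplitude. A weak field oscillating at the
frequency of one violated clause is shown to remove all but a fraction $o_K(1)$ of the energy of a random
assignment, at connectivities from $2^K/K$ up to $(1-o_K(1))2^K\ln K/K$. To leading order, this is the
largest connectivity at which any efficient classical algorithm is known to succeed. Linear quantum
annealing stops much earlier: when $K\to\infty$ before the annealing time, its residual energy vanishes
below connectivity $(27/8)2^K/K$ and is positive above it. Finally, at connectivity $\theta\,2^K\ln K/K$
with fixed $0<\theta<1/2$, a single pulse lowers the energy by a factor of order at least $K^{1-2\theta}$,
whereas any classical local algorithm with a fixed number of rounds lowers it by a factor that stays
bounded as $K\to\infty$. All results concern the energy density, not exact solutions.
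\end{abstract}

\maketitle

\section{Introduction}

A transverse magnetic field is the simplest way to let quantum fluctuations search the energy landscape of
a combinatorial optimization problem. For a cost function $\Hc(s_1,\dots,s_N)$ of $N$ Ising spins, one
polarizes all spins along $x$, evolves with
\begin{equation}
 \hat H(t)=A(t)\,\Hc(\sigma^z_1,\dots,\sigma^z_N)-\Gamma(t)\sum_{i=1}^N\sigma^x_i ,
 \label{H}
\end{equation}
and measures along $z$. Lowering $\Gamma/A$ slowly gives quantum annealing, or the quantum adiabatic
algorithm \cite{KN,Farhi}. Alternating the two terms gives the quantum approximate optimization algorithm
(QAOA) \cite{QAOA}.

The standard test case is random $K$-Satisfiability ($K$-SAT) with $\gamma$ clauses per spin. Knysh and
Smelyanskiy \cite{KS} looked for the bottleneck of the adiabatic algorithm in the equilibrium phase diagram
of (\ref{H}). Using a replica-symmetric cavity solution in the static approximation, they found that the
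field smooths out the satisfiability transition. They suggested that the real obstacle might be the dynamic
(clustering) transition. For large $K$ that transition lies at $\gamma\sim2^K\ln K/K$, where the known
classical algorithms also stop. This leaves two questions. Up to what connectivity does the evolution
(\ref{H}) actually work? And does it do anything there that classical message passing cannot?

We address them by solving the cavity equations in real time, without the static approximation. The central
result is that a uniform field of the form $\Gamma(t)=\Gamma_0\sin t$ produces near-satisfying assignments
all the way up to $\gamma=(1-o_K(1))2^K\ln K/K$. Here near-satisfying means that the number of violated
clauses is $o_K(1)$ times that of a random assignment, where $o_K(1)\to0$ as $K\to\infty$. The amplitude and
the duration depend on $K$ and $\gamma$, but not on $N$ or on the instance.

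The same equations determine the threshold of linear annealing, with the limits taken in the order
$N\to\infty$, $K\to\infty$, annealing time $\to\infty$. It equals $(27/8)2^K/K$, a factor of order $\ln K$
below the clustering transition. We also prove that, at connectivity $\theta\,2^K\ln K/K$ with
$0<\theta<1/2$, depth-one QAOA beats all classical $r$-round local algorithms once $K$ is large in terms of
$r$ and $\theta$.

The closest earlier work is that of Hogg. He analyzed a single pulse on random $K$-SAT and found a
cancellation to first order in the connectivity \cite{Hogg1}. For several pulses he used, as an
approximation, amplitudes that depend exponentially on the number of violated clauses \cite{Hogg2}. Our
ansatz is a local and controlled form of that idea. Boulebnane and Montanaro \cite{BM} computed the
exponentially small average success probability of QAOA on $K$-SAT. First-order transitions that obstruct
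annealing were found by the quantum cavity method \cite{Jorg,Review}, and the role of the spinodal for
annealing in finite time was worked out for mean-field ferromagnets in Ref.~\cite{BS}. For QAOA there are
exact recursions on trees \cite{Basso} and a spin-boson representation for the Sherrington--Kirkpatrick
model \cite{SpinBoson}. A recent preprint shows that QAOA attains the ground-state energy of that model
\cite{SK}. Oscillating fields have been used to generate counterdiabatic terms \cite{Claeys}, and our
drive can be viewed in that way.

Comparisons of QAOA with specific classical local algorithms have gone both ways
\cite{Hastings,Barak,MH,Apte}. In particular, Marwaha and Hadfield \cite{MH} found that depth one beats the
local threshold algorithm on Max $K$-XOR for $K>4$. An advantage over all classical local algorithms is
known for symmetry-breaking problems such as coloring cycles \cite{Flin}. We know of no published result of
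this kind for random $K$-SAT.

Section~\ref{sec:model} recalls the classical thresholds and states the theorems. The cavity equations are
derived in Sec.~\ref{sec:cavity}. They are applied to the resonant field in Sec.~\ref{sec:drive} and to
annealing in Sec.~\ref{sec:anneal}. Section~\ref{sec:pulse} compares a single pulse with classical
algorithms, and the Conclusion lists what remains open. Two auxiliary lemmas are proved in the Appendices.

\section{Classical thresholds of random $K$-SAT and statement of the results\label{sec:model}}

Let $K\geqslant3$. An instance has $M=\lceil\gamma N\rceil$ independent clauses. Clause $a$ is a uniformly
random ordered $K$-tuple of distinct spins, with independent uniform signs $J_a=(J_{a,i})_{i\in a}$. The
tuples form the hypergraph of the instance. The energy counts violated clauses:
\begin{equation}
 \Hc=\sum_a V_a,\qquad V_a=\prod_{i\in a}\frac{1+J_{a,i}s_i}{2}.
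\end{equation}
We measure the connectivity in the units
\begin{equation}
 \gamma=c\,2^K/K .
\end{equation}
For large $K$, instances are satisfiable with high probability up to $c\sim K\ln2$ \cite{AP}, and the
solutions split into clusters at $c\sim\ln K$ \cite{Krzakala,AC}. Coja-Oghlan's algorithm finds solutions
for $c\leqslant(1-o_K(1))\ln K$ \cite{Fix}. No polynomial-time algorithm is known to do better to leading
order, so $c\sim\ln K$ is called the algorithmic threshold. Low-degree polynomial algorithms are known to
fail beyond a constant multiple of it \cite{BH}. None of these results is used in our proofs.

A \emph{protocol} is a pair of bounded, piecewise continuous real functions $A(t),\Gamma(t)$ on $[0,T]$
that depend neither on $N$ nor on the instance. The initial state is $|+\rangle^{\otimes N}$. The
\emph{residual energy} is
\begin{equation}
 \eps=\lim_{N\to\infty}\frac{2^K}{M}\,\E\langle\Hc\rangle_T ,
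\end{equation}
where $\E$ averages over instances. Random guessing has $\eps=1$. We show in Sec.~\ref{sec:limit} that the
limit exists and that the measured value of $2^K\Hc/M$ converges to $\eps$ in probability.

\begin{theorem}[Resonant field]\label{thm:drive}
There is an absolute constant $C$ with the following property. Let $c\geqslant1$, and suppose that
$c_*=\ln[K/(Cc^7)]$ is positive. Then there are $\Gamma_0>0$ and $T<\infty$, depending only on $K$ and $c$,
such that the protocol $A=1$, $\Gamma(t)=\Gamma_0\sin t$ has
\begin{equation}
 \eps\leqslant
 \begin{cases}
  C\,c^5\ee^{c}/K & \text{if } c\leqslant c_*,\\[2pt]
  \bigl(1-\sqrt{c_*/c}+1/c\bigr)^2 & \text{if } c>c_* .
 \end{cases}
 \label{main}
\end{equation}
The same bounds are attained by QAOA, with depth and angles depending only on $K$ and $c$.
\end{theorem}

In particular, for large $K$,
\begin{equation}
 \eps\leqslant C(\ln K)^{-3}\qquad\text{whenever}\qquad 1\leqslant c\leqslant\ln K-8\ln\ln K .
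\end{equation}
For $c=\theta\ln K$ with fixed $\theta$, the theorem gives $\eps\leqslant K^{\theta-1+o_K(1)}$ if
$0<\theta<1$, and $\eps\leqslant(1-\theta^{-1/2})^2+o_K(1)$ if $\theta\geqslant1$.

\begin{theorem}[Large-$K$ dynamics and annealing]\label{thm:anneal}
Fix $c>0$, $T$, and functions $A(t)$, $b(t)$ independent of $K$. Let $\Gamma(t)=b(t)/K$.

(a) As $K\to\infty$, $\eps=|z(T)|^2+O(K^{-1/2})$, where
\begin{equation}
 \ii\dot z=A(t)z+b(t)\,\ee^{-c|z-1|^2}(z-1),\qquad z(0)=1 .
 \label{ode}
\end{equation}

(b) For linear annealing, $A=t/T$ and $b=1-t/T$, one has $\lim_{T\to\infty}|z(T)|=0$ if $c<27/8$, and
$\liminf_{T\to\infty}|z(T)|>0$ if $c>27/8$.
\end{theorem}

To describe the classical competitors, let $B_0(i)=\emptyset$. Let $B_{t+1}(i)$ consist of the clauses
$a\ni i$ together with the sets $B_t(j)$ for all spins $j$ of those clauses. A \emph{classical $r$-round
algorithm} sets each $s_i$ as a function of the signs of the clauses in $B_r(i)$. These functions are
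arbitrary. They may depend on the whole hypergraph and on shared randomness. The class contains $r$
parallel iterations of any message-passing scheme, with messages of any size. In particular it contains
$r$ iterations of the static cavity equations of Ref.~\cite{KS}, followed by local rounding.

\begin{theorem}[Single pulse]\label{thm:pulse}
(a) For all $K\geqslant3$ and $c>0$, depth-one QAOA with explicit angles has
$\eps\leqslant1.2\,\ee^{2c}/K$.

(b) Fix $r\geqslant1$ and $0<\theta\leqslant1$, and put $\alpha=\theta/(2^{12}r^34^r)$. Let
$K\geqslant K_0(r,\theta)$ and $c\geqslant\theta\ln K$. With probability tending to one as $N\to\infty$,
the hypergraph is such that every classical $r$-round algorithm has
\begin{equation}
 \frac{2^K}{M}\,\E\,\Hc\geqslant\alpha^{3^r}.
\end{equation}
Here $\E$ averages over the signs and over the randomness of the algorithm.
\end{theorem}

For $c=\theta\ln K$ with $\theta<1/2$, the ratio of the classical to the quantum energy is therefore at
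least $K^{1-2\theta}$ times a positive constant depending only on $r$ and $\theta$.

\section{Cavity solution in real time\label{sec:cavity}}

\subsection{Thermodynamic limit\label{sec:limit}}

Let $D_i$ be the diagonal operator that gives the change of $\Hc$ when spin $i$ is flipped. It takes
integer values. Put $\phi(t)=\int_0^tA$. In the interaction picture with respect to $A\Hc$, the Hamiltonian
(\ref{H}) becomes
\begin{equation}
 H(t)=\sum_ih_i(t),\qquad h_i(t)=\sigma_i^x\,F_t(D_i),
 \label{HF}
\end{equation}
with $F_t(d)=-\Gamma(t)\ee^{\ii\phi(t)d}$. The change of picture does not affect the measurement. In this
section we allow any bounded, piecewise continuous $F$ with $F_t(-d)=\overline{F_t(d)}$, which makes $h_i$
Hermitian. Write $\Lambda=\int_0^T\sup_d|F_t(d)|\,\dd t$. Two spins are neighbors if they share a clause.

The \emph{cavity system} is the following random tree. Its root spin $0$ belongs to a Poisson number of
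clauses with mean $K\gamma=c2^K$. Each clause has uniform signs, and each of its other $K-1$ spins is the
root of an independent cavity system.

\begin{lemma}\label{lem:local}
Consider a random instance with a spin $i$ of its first clause, or a cavity system of finite depth with
$i=0$. Let $O$ be an operator of norm at most one, built from the Pauli matrices of $i$ and the matrices
$\sigma^z$ of its neighbors. Delete all terms $h_j$ at distance more than $n$ from $i$. The resulting change
in the Heisenberg operator $O(t)$ tends to zero in norm, in probability, as $n\to\infty$. The convergence is
uniform in $t\leqslant T$, in $N$ or the depth, and in $F$ for bounded $\Lambda$. The same holds if some
terms $h_j$ are omitted from the start.
\end{lemma}

The proof is in Appendix~\ref{app:local}. As $N\to\infty$, the neighborhood of a clause converges in
distribution to $K$ independent cavity systems joined by that clause. By Lemma~\ref{lem:local}, $\eps$
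exists and equals $2^K$ times the probability that this central clause is violated. The neighborhoods of
two distinct clauses are asymptotically disjoint and independent, and the initial state is a product. Hence
$\E\langle V_aV_b\rangle_T\to(2^{-K}\eps)^2$. Chebyshev's inequality gives the convergence in probability
claimed in Sec.~\ref{sec:model}.

We adopt two conventions. First, every inner product includes the average over the random tree. Thus the
Hilbert space is the direct sum over realizations, weighted by their probabilities. Independent copies
correspond to tensor products, and the evolution is unitary.

Second, each computation is done on trees of finite depth, and the depth is then sent to infinity. All
norms and inner products below converge uniformly in time, by Lemma~\ref{lem:local}. This includes overlaps
between two evolutions that differ in a bounded number of terms at the roots: in the interaction picture
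they are expressed through finitely many Heisenberg operators of the kind considered in the lemma. In the
limit, a cavity system and its branches are described by the same functions of time.

\subsection{Adding a clause}

Let $\psi(t)$ be the state of the cavity system. Write $\sigma^x$ and $D$ for the operators of its root,
and set
\begin{equation}
 p_d=\langle\psi|\one_{D=d}|\psi\rangle,\qquad x_d=\langle\psi|\sigma^x\one_{D=d}|\psi\rangle .
\end{equation}
Since $\sigma^xD=-D\sigma^x$, we have $x_{-d}=\overline{x_d}$ and $|x_d|^2\leqslant p_dp_{-d}$. Let $P$
project on $s_0=+1$. Flipping the root together with its signs in all its clauses preserves $\psi$,
$\sigma^x$ and $D$, and exchanges $P$ with $1-P$. Therefore inserting $P$ or $1-P$ next to $\one_{D=d}$
halves $p_d$ and $x_d$, and $\|P\psi\|^2=1/2$.

Define the order parameter $u(t)$ and the error $\delta(t)$ by
\begin{align}
 \ii\dot u&=K\sum_d\bigl[F(d+1)-uF(d)\bigr]x_d,\qquad u(0)=1,\label{u}\\
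 \delta(t)&=\sqrt K\int_0^tG\,\dd t',\qquad
 G^2=\sum_dp_d\bigl(|uF(d-1)-F(d)|^2+|F(d+1)-uF(d)|^2\bigr).\label{delta}
\end{align}

Now join the roots of $k$ independent cavity systems by a clause of length $k$. By the symmetry above we
may take its signs to be $+1$, so that its violation projector is $V=P^{\otimes k}$. Let $\Psi_k(t)$ be the
state of the joined system. The next proposition says that the new clause only multiplies the amplitude of
its violating configurations by $u$. The error has the same exponentially small scale as that amplitude.

\begin{proposition}\label{prop:clause}
For $k=K-1$ and $k=K$,
\begin{equation}
 \bigl\|\Psi_k-[1+(u-1)V]\psi^{\otimes k}\bigr\|\leqslant2^{-k/2}\delta .
\end{equation}
In particular $\bigl|\sqrt\eps-|u(T)|\bigr|\leqslant\delta(T)$.
\end{proposition}

\begin{proof}
The new clause changes only the terms of the $k$ roots. It changes $D_i$ only if the other $k-1$ roots
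equal $+1$. The change is then $-1$ for $s_i=+1$ and $+1$ for $s_i=-1$. So the joined Hamiltonian $H'$ is
the sum of the $k$ cavity Hamiltonians and of $\sum_i\Delta_i\prod_{j\neq i}P_j$, where
\[
 \Delta=\sigma^x\bigl\{[F(D-1)-F(D)]P+[F(D+1)-F(D)](1-P)\bigr\}.
\]
Let $f=\sqrt2P\psi$, a unit vector. The trial state is
$\Phi=\psi^{\otimes k}+2^{-k/2}(u-1)f^{\otimes k}$. Only the root term of the cavity Hamiltonian $H$ fails
to commute with $P$, so
\[
 (\ii\partial_t-H)f=\sqrt2\,[P,h_0]\psi=\sqrt2\,\sigma^xF(D)(1-2P)\psi .
\]
Collecting terms gives
\begin{equation}
 2^{k/2}(\ii\partial_t-H')\Phi=\ii\dot u\,f^{\otimes k}
 -\sum_{i=1}^kf^{\otimes(i-1)}\otimes g\otimes f^{\otimes(k-i)},
 \label{residual}
\end{equation}
where
\begin{align*}
 g&=\sqrt2\Delta\psi+(u-1)\Delta f-(u-1)(\ii\partial_t-H)f\\
  &=\sqrt2\,\sigma^x\bigl\{[uF(D-1)-F(D)]P+[F(D+1)-uF(D)](1-P)\bigr\}\psi .
\end{align*}
We have $\|g\|=G$. Since $P\sigma^x=\sigma^x(1-P)$, Eq.~(\ref{u}) says that
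$\ii\dot u=K\langle f|g\rangle$.

Write $g=\langle f|g\rangle f+g_\perp$. The right-hand side of (\ref{residual}) is then
$(K-k)\langle f|g\rangle f^{\otimes k}$ minus $k$ terms with one factor $g_\perp$ each. These $k+1$ vectors
are mutually orthogonal. The squared norm is therefore
\[
 (K-k)^2|\langle f|g\rangle|^2+k\|g_\perp\|^2\leqslant KG^2 .
\]
As $\Phi(0)=\Psi_k(0)$, Duhamel's formula and unitarity prove the first claim. The second follows from
$\eps=2^K\|V\Psi_K(T)\|^2$ and $\|V\Phi\|=2^{-K/2}|u|$ for $k=K$.
\end{proof}

\subsection{Self-consistency}

It remains to express $p_d$ and $x_d$ through $u$. Let $\psi^\circ$ be the state of the cavity system when
the root term $h_0$ is omitted, and define $p_d^\circ$, $x_d^\circ$ from it. Duhamel's formula gives
\begin{equation}
 \|\psi-\psi^\circ\|\leqslant\int_0^t\Bigl(\sum_d|F(d)|^2p_d^\circ\Bigr)^{1/2}\dd t' .
 \label{rho}
\end{equation}

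\begin{proposition}\label{prop:spin}
There are functions $v(t)\in\mathbb C$ and $w(t),\nu(t)\geqslant0$ with
\begin{equation}
 |v-u|\leqslant\delta,\qquad\bigl|\sqrt w-|u|\bigr|\leqslant\delta,\qquad
 \bigl|\sqrt\nu-|u-1|\bigr|\leqslant\delta,
 \label{vwnu}
\end{equation}
for which the following holds. The distribution $p^\circ$ is that of $N_+-N_-$, where $N_+$ and $N_-$ are
independent Poisson variables with means $c$ and $cw$. Moreover,
\begin{equation}
 \sum_dx_d^\circ\,\ee^{\ii\vartheta d}
 =\exp\bigl\{c\bigl[-\nu+\bar v(\ee^{\ii\vartheta}-1)+v(\ee^{-\ii\vartheta}-1)\bigr]\bigr\}.
 \label{gen}
\end{equation}
\end{proposition}

\begin{proof}
Put $k=K-1$ and
\[
 v=2^k\langle\psi^{\otimes k}|V|\Psi_k\rangle,\qquad w=2^k\|V\Psi_k\|^2,\qquad
 \nu=2^k\|\Psi_k-\psi^{\otimes k}\|^2 .
\]
Proposition~\ref{prop:clause} gives (\ref{vwnu}).

Without $h_0$ the value $s$ of the root is conserved, and given $s$ the branches evolve independently. A
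clause with $J_{a,0}=-s$ is satisfied by the root. Its branch is in the state $\psi^{\otimes k}$ and
contributes $+V$ to $D$. A clause with $J_{a,0}=s$ acts as a clause of length $k$. Its branch is in the
state $\Psi_k$ and contributes $-V$. The numbers of clauses of the two kinds are independent Poisson
variables with mean $c2^k$. Poisson thinning gives $p^\circ$.

In $\langle\psi^\circ|\sigma^x\ee^{\ii\vartheta D}|\psi^\circ\rangle$ the root has opposite values in the
bra and the ket. The Poisson average of the product over branches is
\[
 \exp\bigl\{c2^k\bigl[\langle\Psi_k|\ee^{\ii\vartheta V}|\psi^{\otimes k}\rangle
 +\langle\psi^{\otimes k}|\ee^{-\ii\vartheta V}|\Psi_k\rangle-2\bigr]\bigr\}.
\]
Substitute $\ee^{\ii\vartheta V}=1+(\ee^{\ii\vartheta}-1)V$ and
$2-2\,\mathrm{Re}\langle\Psi_k|\psi^{\otimes k}\rangle=2^{-k}\nu$ to obtain (\ref{gen}).
\end{proof}

\section{Weak resonant field regime\label{sec:drive}}

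In this section we prove Theorem~\ref{thm:drive}. The mechanism is as follows. A weak field of unit
frequency flips only spins with $D_i=\pm1$. Up to powers of $c$, such spins have density
\begin{equation}
 m(u)=\ee^{-c(1-u)^2}.
\end{equation}
The $K$ spins of a clause move $u$ coherently, at a rate of about $Km$. Their contributions to the error
are orthogonal and add up to only about $\sqrt{Km}$. So $u$ can be driven down as long as $Km(u)\gg1$. At
$u=0$ this is the condition $\ee^c\ll K$.

\subsection{Averaged dynamics}

Let $A=1$ and $\Gamma=\Gamma_0\sin t$, and use the slow time $\tau=\Gamma_0t/2$. The dynamics is then
(\ref{HF}) with $F_\tau(d)=-2\sin(2\tau/\Gamma_0)\,\ee^{2\ii\tau d/\Gamma_0}$. Its average over a period is
\begin{equation}
 F(1)=-\ii,\qquad F(-1)=\ii,\qquad F(d)=0\quad\text{for }d\neq\pm1 .
 \label{Fbar}
\end{equation}

Fix a final slow time $\tau_*$. On a finite system, the time integral of the difference between the true
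and the averaged Hamiltonian is $O(\Gamma_0)$. One integration by parts in Duhamel's formula shows that the
propagators converge as $\Gamma_0\to0$. Since $\Lambda\leqslant2\tau_*$ for every $\Gamma_0$,
Lemma~\ref{lem:local} shows that $\eps$ converges to its value for (\ref{Fbar}).

The same argument applies, at fixed $\Gamma_0$, to the product formula that concentrates $\Gamma(t)\dd t$
into pulses on a fine grid. That formula is a QAOA circuit, and it does not increase $\Lambda$. It therefore
suffices to find $\tau_*$ at which the dynamics (\ref{Fbar}) satisfies (\ref{main}) with strict inequality.

For (\ref{Fbar}) the matrix $-\ii H$ is real in the $z$ basis. Hence all states are real, $v$ is real, and
$x_d=x_{-d}$ is real. Equation~(\ref{u}) becomes
\begin{equation}
 \dot u=-K(x_0-x_2),
 \label{flow}
\end{equation}
where the dot now denotes $\dd/\dd\tau$.

\subsection{Estimates along the flow}

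Put $\omega=\|\one_{|D|\leqslant2}\psi^\circ\|$ and $R(\tau)=\int_0^\tau\omega$. By (\ref{rho}),
$\|\psi-\psi^\circ\|\leqslant R$. Suppose that
\begin{equation}
 \tau\leqslant1,\qquad0\leqslant u\leqslant1\ \text{ on }[0,\tau],\qquad\delta(\tau)\leqslant1/c .
 \label{hyp}
\end{equation}
We derive four estimates at time $\tau$.

First, Eq.~(\ref{delta}) gives $G^2\leqslant2\sum_{|d|\leqslant2}p_d\leqslant2(\omega+R)^2$. Therefore
\begin{equation}
 \delta\leqslant\sqrt{2K}\,(1+\tau)R\leqslant3\sqrt K\,R .
 \label{e1}
\end{equation}

Second, for $|d|\leqslant2$ the operator $\sigma^x\one_{D=d}$ and its adjoint both map $\psi^\circ$ to a
vector of norm at most $\omega$. Therefore
\begin{equation}
 |x_d-x_d^\circ|\leqslant2\omega R+R^2 .
 \label{e2}
\end{equation}

Third, let $y=u+1/c$, so that $w\leqslant y^2$. If $y<1$, Markov's inequality and
Proposition~\ref{prop:spin} give
\[
 \omega^2\leqslant y^{-2}\,\E\,y^{N_+-N_-}=y^{-2}\ee^{c(y-1)+cw(1/y-1)}
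 \leqslant c^2\ee^{-c(1-y)^2}\leqslant\ee^2c^2m(u).
\]
If $y\geqslant1$, the last expression exceeds one. In both cases
\begin{equation}
 \omega\leqslant3c\sqrt{m(u)} .
 \label{e3}
\end{equation}

Fourth, Fourier inversion of (\ref{gen}) gives
\[
 x_0^\circ-x_2^\circ=\ee^{-c\nu}\,\frac2\pi\int_0^\pi\ee^{-2cv(1-\cos\vartheta)}\sin^2\vartheta\,\dd\vartheta .
\]
The integrand is nonnegative, $|v|\leqslant2$, and $c\nu\leqslant c(1-u)^2+3$. Keeping only
$\vartheta\leqslant c^{-1/2}$, we obtain
\begin{equation}
 x_0^\circ-x_2^\circ\geqslant a_0\,c^{-3/2}m(u)
 \label{e4}
\end{equation}
with an absolute constant $0<a_0<1$.

\subsection{Closing the estimates}

Let $u_*=\max\{0,\,1-\sqrt{c_*/c}\}$. By the definition of $c_*$,
\begin{equation}
 Km(u)\geqslant Cc^7\qquad\text{for }u_*\leqslant u\leqslant1 .
 \label{Km}
\end{equation}
Let $[0,\tau_*]$ be the largest interval on which (\ref{hyp}) holds, $u\geqslant u_*$, and
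\begin{equation}
 -\dot u\geqslant\tfrac12a_0Kc^{-3/2}m(u).
 \label{speed}
\end{equation}
These conditions hold at $\tau=0$, where $R=\delta=0$. All the functions involved are continuous.

On this interval $u$ decreases, and so does $m(u)$. Change the integration variable from $\tau$ to $u$ and
use (\ref{e1}), (\ref{e3}) and (\ref{speed}). With $m=m(u(\tau))$, we find
\begin{equation}
 \tau\leqslant\frac{2c^{3/2}}{a_0Km},\qquad R\leqslant\frac{6c^{5/2}}{a_0K\sqrt m},\qquad
 \delta\leqslant\frac{18\,c^{5/2}}{a_0\sqrt{Km}} .
 \label{closed}
\end{equation}
By (\ref{e2}), (\ref{e3}) and (\ref{Km}), it follows that
\[
 \frac{|(x_0-x_2)-(x_0^\circ-x_2^\circ)|}{c^{-3/2}m}
 \leqslant\frac{72c^5}{a_0Km}+\frac{72c^{13/2}}{(a_0Km)^2}
 \leqslant\frac{72}{a_0C}+\frac{72}{(a_0C)^2}.
\]

Take $C=(36/a_0)^2$. The last expression is then less than $a_0/4$. By (\ref{flow}) and (\ref{e4}), the
inequality (\ref{speed}) holds with $3/4$ in place of $1/2$. Also, (\ref{Km}) and (\ref{closed}) give
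$\tau\leqslant1/2$ and $\delta\leqslant1/(2c)$. So the interval can end only because $u(\tau_*)=u_*$.

Proposition~\ref{prop:clause} now gives $\sqrt\eps\leqslant u_*+\delta(\tau_*)$. If $c\leqslant c_*$, then
$u_*=0$ and $m=\ee^{-c}$, and (\ref{closed}) yields $\eps\leqslant\frac14Cc^5\ee^c/K$. If $c>c_*$, then
$\sqrt\eps\leqslant1-\sqrt{c_*/c}+1/(2c)$. Both bounds are strictly stronger than (\ref{main}). Taking
$\Gamma_0$ small and $T=2\tau_*/\Gamma_0$ proves Theorem~\ref{thm:drive}. \qed

\section{Quantum annealing revisited\label{sec:anneal}}

\subsection{Equation of motion}

We prove Theorem~\ref{thm:anneal}(a). Constants in $O(\cdot)$ may depend on $c$, $T$, $A$ and $b$. Here
$F(d)=-(b/K)\ee^{\ii\phi d}$. In terms of $z_K=\ee^{-\ii\phi}u$, Eq.~(\ref{u}) reads
\begin{equation}
 \ii\dot z_K=Az_K+b\,\kappa\,(z_K-1),\qquad\kappa=\langle\psi|\sigma^x\ee^{\ii\phi D}|\psi\rangle .
\end{equation}
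Since $|\kappa|\leqslant1$, we have $u=O(1)$. Hence $G=O(1/K)$ and $\delta=O(K^{-1/2})$. By (\ref{rho}),
$\|\psi-\psi^\circ\|=O(1/K)$. Proposition~\ref{prop:spin} with $\vartheta=\phi$ therefore gives
\[
 \kappa=\exp\bigl\{c\bigl[-|u-1|^2+2\,\mathrm{Re}(z_K-u)\bigr]\bigr\}+O(K^{-1/2})
 =\ee^{-c|z_K-1|^2}+O(K^{-1/2}).
\]
The vector field in (\ref{ode}) is globally Lipschitz. Gronwall's inequality gives $z_K=z+O(K^{-1/2})$,
and Proposition~\ref{prop:clause} completes the proof.

\subsection{The threshold $c=27/8$}

For linear annealing put $s=t/T$. Equation~(\ref{ode}) is Hamiltonian, $\ii\dot z=\partial E_s/\partial\bar z$,
with
\begin{equation}
 E_s(z)=s|z|^2-\frac{1-s}{c}\,\ee^{-c|z-1|^2}.
\end{equation}

We first recall why the flow follows a nondegenerate minimum. Let $y(s)$ be a smooth branch of such minima
on a closed interval of $s$, and regard $\xi=z-y(s)$ as a vector in $\mathbb R^2$. For small $|\xi|$, the
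excess $\mathcal X=E_s(z)-E_s(y(s))$ is comparable to $|\xi|^2$, and
\[
 \dot\xi=\mathsf B_s\xi+O(|\xi|^2+1/T),\qquad
 \dot{\mathcal X}=T^{-1}\bigl[l_s\cdot\xi+O(|\xi|^2)\bigr].
\]
Here $l_s$ is a smooth vector and $\mathsf B_s$ is a smooth invertible matrix. The time derivative of
$\mathcal X-T^{-1}l_s\cdot\mathsf B_s^{-1}\xi$ is thus $T^{-1}O(|\xi|^2+1/T)$. By Gronwall's inequality and
continuity,
\begin{equation}
 |\xi(t)|^2\leqslant\mathrm{const}\cdot\bigl(|\xi(t_0)|^2+1/T\bigr)
 \label{follow}
\end{equation}
along the whole branch, provided the right-hand side is small. The constant does not depend on $T$, and the
bound holds both forward and backward in time.

For real $y\in[0,1]$,
\[
 \tfrac12\partial_yE_s(y)=\bigl[y+(1-y)m(y)\bigr]\bigl[s-S(y)\bigr],\qquad
 S(y)=\frac{(1-y)m(y)}{y+(1-y)m(y)} .
\]
So $y$ is a critical point when $s=S(y)$, and $S(1)=0$, $S(0)=1$. The second derivative in the imaginary
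direction is $2[s+(1-s)m(y)]>0$, and the mixed derivative vanishes. Hence the critical point is a
nondegenerate minimum exactly when $S'(y)<0$. Differentiating $S$, this condition is
\begin{equation}
 2c\,y(1-y)^2<1 .
\end{equation}
The left-hand side has maximum $8c/27$, attained at $y=1/3$.

If $c<27/8$, one branch joins $y=1$ at $s=0$ to $y=0$ at $s=1$. Then (\ref{follow}) gives $z(T)\to0$.

If $c>27/8$, there are $0<y_1<y_2<1$ such that $S'>0$ on $(y_1,y_2)$ and $S'<0$ outside $[y_1,y_2]$.
Choose $s_0$ with $S(y_1)<s_0<S(y_2)$. The branch that starts from $y=1$ extends to $s_0$ and stays above
$y_2$. By (\ref{follow}), $z(s_0T)$ converges to a point above $y_2$. The branch that ends at $y=0$ extends
back to $s_0$ and stays below $y_1$. If $z(T)\to0$ along a subsequence, (\ref{follow}) applied backward
would make $z(s_0T)$ converge to a point below $y_1$. This contradiction proves
Theorem~\ref{thm:anneal}(b). \qed

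\section{A single pulse compared with classical message passing\label{sec:pulse}}

\subsection{Quantum regime}

Apply $\ee^{-\ii\pi\Hc/3}$ and then $\ee^{\ii\beta\sum_i\sigma_i^x}$. This needs one round of quantum
messages. Each spin sends one qubit of a cat state to each of its clauses, which applies its phase and
returns the qubits. The spin then undoes the copying, rotates, and is measured.

Consider the central clause, and apply the phases of all other clauses first. Its $K$ spins are then
independent. Each has the disorder-averaged density matrix $\varrho=(1+\kappa\sigma^x)/2$, where
\[
 \kappa=\exp\bigl\{c2^K\cdot2^{1-K}[\cos(\pi/3)-1]\bigr\}=\ee^{-c}.
\]
The central phase is $1+\ee^{-2\pi\ii/3}V$. If $|0\rangle$ denotes the violating value of one spin, then
\[
 \langle0|\varrho|0\rangle=\tfrac12,\qquad\langle0|\ee^{\ii\beta\sigma^x}|0\rangle=\cos\beta,\qquad
 \langle0|\varrho\,\ee^{-\ii\beta\sigma^x}|0\rangle=\tfrac12(\cos\beta-\ii\kappa\sin\beta).
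\]
Since $\varrho$ commutes with $\sigma^x$, we obtain exactly
\begin{equation}
 \eps=1+\cos^{2K}\!\beta\,\Bigl(1+2\,\mathrm{Re}\bigl[\ee^{-2\pi\ii/3}(1-\ii\kappa\tan\beta)^K\bigr]\Bigr).
\end{equation}
Choose $\tan\beta=\ee^c\tan[\pi/(3K)]$. The expression in square brackets is then real and at most $-1$.
Hence
\[
 \eps\leqslant1-\cos^{2K}\!\beta\leqslant K\tan^2\beta\leqslant9\tan^2(\pi/9)\,\ee^{2c}/K
 \leqslant1.2\,\ee^{2c}/K .
\]
This proves Theorem~\ref{thm:pulse}(a).

\subsection{Classical regime}

We prove Theorem~\ref{thm:pulse}(b) by removing the rounds one at a time, in the spirit of round
elimination \cite{Linial}. The idea is that a round can repair many clauses only if many spins are still
undecided before it. In that case some clauses are violated because two undecided spins both take their
unlikely value. Preventing these coincidences would need more information than the spins carry.

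We use the following lemma, proved in Appendix~\ref{app:product}. The symbol $\KL$ denotes relative
entropy.

\begin{lemma}\label{lem:product}
Let $P=\bigotimes_ip_i$ and $Q=\bigotimes_iq_i$ be product probability measures on a finite product space.
Let $\Ec\subset\prod_iS_i$, and put $\lambda=\max_i\prod_{j\neq i}p_j(S_j)^{1/2}$. Then
\[
 Q(\Ec)\geqslant\tfrac14P(\Ec)-64\,\lambda\,\KL(Q\|P).
\]
\end{lemma}

Fix the hypergraph. By averaging, it suffices to treat deterministic algorithms. With high probability only
$o(N)$ clauses contain a spin $i$ for which $B_{r+1}(i)$ has a cycle. We set all such spins to $+1$, which
changes $\Hc$ by $o(N)$. Put $L=\ln K$. Below, $o(1)$ denotes a quantity that vanishes as $N\to\infty$ and
then $K\to\infty$, uniformly over algorithms.

\emph{Labels.} For $0\leqslant t<r$, let $n_i^t\leqslant1/2$ be the conditional probability of the less
likely value of $s_i$, given the signs in $B_t(i)$. Ties are broken by a fixed rule. Define a mark
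$\mu_i^t$ as follows. It is $0$ if $s_i$ takes the more likely value. Otherwise it is $1$ if
$n_i^t>L^{-2}$, and $2$ if $n_i^t\leqslant L^{-2}$. The label of spin $i$ is
$\chi_i=(s_i,\mu_i^0,\dots,\mu_i^{r-1})$. Set
\[
 X_t=\frac KN\sum_i\Pr(\mu_i^t\neq0),\qquad Y_t=\frac KN\sum_i\Pr(\mu_i^t=2).
\]

Let $p_i^t$ be the conditional law of $\chi_i$ given the signs in $B_t(i)$. For $i\in a$, let $q_{a,i}^t$
be its conditional law given the signs in $B_t(a)=\{a\}\cup\bigcup_{j\in a}B_t(j)$. Write
$P_a^t=\bigotimes_{i\in a}p_i^t$ and $Q_a^t=\bigotimes_{i\in a}q_{a,i}^t$.

We shall choose a condition $\Mc$ on the marks of $K$ spins. Let $\Ec_a$ be the set of label tuples that
violate $a$ and satisfy $\Mc$, and define
\[
 W_t=\frac{2^K}{M}\sum_a\E\,P_a^t(\Ec_a),\qquad I_t=\frac{2^K}{M}\sum_a\E\,\KL(Q_a^t\|P_a^t).
\]
The laws $p_i^r$ are point masses, so $2^K\E\Hc/M\geqslant W_r$.

\emph{One round.} On a tree the sets $B_{t+1}(i)\setminus B_t(a)$, $i\in a$, are disjoint. Given the signs
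in $B_t(a)$, the laws $p_i^{t+1}$ are therefore independent, with means $q_{a,i}^t$. Thus
$\E P_a^{t+1}(\Ec_a)=\E Q_a^t(\Ec_a)$. This is also true, trivially, if all spins of $a$ were set to
constants. Apply Lemma~\ref{lem:product} with $S_i=\{s_i=J_{a,i}\}$. If $\lambda\leqslant\lambda_t$
whenever $P_a^t(\Ec_a)>0$, we obtain
\begin{equation}
 W_{t+1}\geqslant\tfrac14W_t-64\lambda_tI_t .
 \label{step}
\end{equation}

\emph{Information.} On a tree the sets $B_t(a)\setminus B_t(i)$, $a\ni i$, are also disjoint, so their
signs are independent. The quantity $\E\,\KL(q_{a,i}^t\|p_i^t)$ is the conditional mutual information
between $\chi_i$ and the signs in one of these sets. Mutual information is superadditive over independent
sources. Hence $\sum_{a\ni i}\E\,\KL(q_{a,i}^t\|p_i^t)$ is at most the expected entropy of $p_i^t$.

Given the signs in $B_t(i)$, the marks $\mu_i^{t'}$ with $t'\leqslant t$ are functions of $s_i$. Each later
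mark is nonzero with conditional probability at most $n_i^t$, by concavity of $\min(p,1-p)$. So the entropy
of $p_i^t$ is at most $2r\,n_i^t\ln(\ee/n_i^t)$. We always have $n\ln(\ee/n)\leqslant2Ln+K^{-2}$, and for
$n>L^{-2}$ we have $n\ln(\ee/n)\leqslant n\ln(\ee L^2)$. Since $2^K/M\leqslant K/(\theta LN)$,
\begin{equation}
 I_t\leqslant\frac{2r}{\theta}\min\Bigl\{2X_t,\ 2Y_t+\frac{X_t\ln(\ee L^2)}{L}\Bigr\}+o(1).
 \label{budget}
\end{equation}

\emph{Choice of $\Mc$.} Call $t$ \emph{loud} if $X_t>\sqrt L$, and \emph{quiet} otherwise. Some quiet
times will be \emph{selected}. The condition $\Mc$ requires at least $X_t/2$ spins with $\mu^t\neq0$ for
each loud $t$, and at least two spins with $\mu^t=2$ for each selected $t$.

Suppose $P_a^t(\Ec_a)>0$, and take a tuple in $\Ec_a$ of positive probability. In this tuple,
$\mu_i^t\neq0$ implies $p_i^t(S_i)\leqslant1/2$, and $\mu_i^t=2$ implies $p_i^t(S_i)\leqslant L^{-2}$. We
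may therefore take $\lambda_t=2^{1/2-X_t/4}$ for loud $t$, and $\lambda_t=1/L$ for selected $t$. In both
cases $\lambda_tI_t=o(1)$ by (\ref{budget}). For the remaining times take $\lambda_t=1$; there
$I_t\leqslant4rY_t/\theta+o(1)$. Iterating (\ref{step}),
\begin{equation}
 W_r\geqslant4^{-r}W_0-\frac{256r}{\theta}\sum_{t\ \text{quiet, not selected}}Y_t-o(1).
 \label{Wr}
\end{equation}

\emph{The initial value.} The laws $p_i^0$ do not depend on the signs, so averaging over $J_a$ gives
$W_0=M^{-1}\sum_aP_a^0(\Mc)$. For any fixed assignment of marks to the $N$ spins, the fraction of clauses
satisfying $\Mc$ is an average of $M$ independent indicators. There are $3^{rN}$ assignments, and the number
of possible conditions $\Mc$ does not depend on $N$. By Hoeffding's inequality, with high probability all
these fractions are within $\sqrt{r/\gamma}=o(1)$ of their means.

Now draw the marks of the spins independently from the laws $p_i^0$. Their empirical distribution
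concentrates at the average law. So $W_0$ equals, up to $o(1)$, the probability that $K$ independent draws
from the average law satisfy $\Mc$.

For such draws, a loud condition fails with probability at most $\ee^{-X_t/8}=o(1)$. Give each selected
time two blocks of at least $K/(4r)$ positions, with all blocks disjoint. Each of its blocks contains a mark
$\mu^t=2$ with probability at least $1-\ee^{-Y_t/(4r)}\geqslant\min(Y_t,1)/(8r)$. Consequently
\begin{equation}
 W_0\geqslant Z-o(1),\qquad Z=\prod_{t\ \text{selected}}\Bigl(\frac{\min(Y_t,1)}{8r}\Bigr)^2 .
\end{equation}

\emph{Selection.} Start with no selected times, so that $Z=1$. While some unselected quiet time has
$Y_t>8r\alpha Z$, select it. Each step replaces $\alpha Z$ by at least $(\alpha Z)^3$, so at the end
$Z\geqslant\alpha^{3^r-1}$. The subtracted sum in (\ref{Wr}), with its prefactor, is then at most
$2048r^3\alpha Z/\theta=4^{-r}Z/2$. Hence
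\[
 \frac{2^K}{M}\E\Hc\geqslant\tfrac12\,4^{-r}\alpha^{3^r-1}-o(1)\geqslant2\alpha^{3^r}-o(1).
\]
This proves Theorem~\ref{thm:pulse}(b). \qed

\section{Conclusion}

For large $K$, a uniform transverse field is enough to nearly satisfy random $K$-SAT formulas up to the
classical algorithmic threshold. The time dependence of the field is decisive. Linear annealing is stopped
at $c=27/8$ by the spinodal of one collective amplitude, long before the clustering transition that
Ref.~\cite{KS} proposed as the bottleneck. A resonant field does not have to follow a minimum, and it
continues to $c\sim\ln K$.

These results have four limitations. First, the residual energy tends to zero as $K\to\infty$, but we do
not obtain satisfying assignments at fixed $K$. Second, the duration in Theorem~\ref{thm:drive} is
independent of $N$, but our averaging argument does not bound its growth with $K$. Third,
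Theorem~\ref{thm:anneal}(b) says nothing about annealing times that grow with $N$, or that grow quickly
with $K$. Fourth, the advantage in Theorem~\ref{thm:pulse} is one of parallel rounds, not of total running
time, and the proof needs very large $K$.

It would be interesting to know whether the duration of the drive can be polynomial in $K$, and whether a
number of pulses independent of $K$ can pass $c=\frac12\ln K$. Propositions~\ref{prop:clause} and
\ref{prop:spin} hold for every $K\geqslant3$ and every protocol, and may help with both questions.

\appendix

\section{Locality of the dynamics\label{app:local}}

We prove Lemma~\ref{lem:local} by the Lieb--Robinson argument \cite{LR}, in the form that uses only which
terms commute \cite{PS}.

Let $\mathcal N(j)$ consist of $j$ and its neighbors. Let $\mathcal A_j$ be the algebra generated by the
Pauli matrices of $j$ and the matrices $\sigma^z$ of its neighbors. Then $h_j(t)\in\mathcal A_j$, and
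$h_l(t)$ commutes with $\mathcal A_j$ unless $l\in\mathcal N(j)$.

Fix an operator $B$ and an initial time $t_0$. Let $C_j(t)$ be the supremum of $\|[O(t,t_0),B]\|$ over
$O\in\mathcal A_j$ of norm at most one, where $O(t,t_0)$ is the Heisenberg evolution from $t_0$ to $t$. The
Heisenberg equation and the Jacobi identity give
\[
 C_j(t)\leqslant C_j(t_0)+2\sum_{l\in\mathcal N(j)}\int_{t_0}^t\|h_l(t')\|\,C_l(t')\,\dd t' .
\]
Iterate this with $B$ equal to a deleted term, and sum over the deleted terms by Duhamel's formula. The
change in $O(t)$ is then at most
\begin{equation}
 \sum_{\ell>n}\frac{(2\Lambda)^\ell}{\ell!}\,w_\ell ,
 \label{walks}
\end{equation}
where $w_\ell$ counts the sequences $i=j_0,j_1,\dots,j_\ell$ with $j_{q+1}\in\mathcal N(j_q)$.

Let $d_\ell$ be the largest number of clauses containing a spin within distance $\ell$ of $i$. Then
$w_\ell\leqslant(1+Kd_\ell)^\ell$. Count a shortest path to such a spin together with $q$ further clauses at
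its end. The first-moment bound gives
\[
 \Pr(d_\ell\geqslant q+2)\leqslant C_1^{\ell+q+1}/q!\,,
\]
where $C_1$ depends only on $K$ and $\gamma$. For every $\eta>0$, the probabilities
$\Pr(d_\ell>\eta\ell)$ are therefore summable in $\ell$, uniformly in $N$ and in the depth.

Take $\eta=1/(8\ee K\Lambda)$. With probability tending to one as $n\to\infty$, the term of index $\ell$ in
(\ref{walks}) is at most $2^{-\ell}$ for all $\ell>n$. The bound depends on $F$ only through $\Lambda$, and
it remains valid when terms are omitted. \qed

\section{An inequality for product measures\label{app:product}}

We prove Lemma~\ref{lem:product}. Write $\pi_i=p_i(S_i)$, $\pi_i'=q_i(S_i)$, $\Pi=\prod_i\pi_i$ and
$\Pi'=\prod_i\pi_i'$. We may assume $\Pi>0$. Let $\eta_i=\|\sqrt{p_i}-\sqrt{q_i}\|_2$ be the Hellinger
distance, so that $\sum_i\eta_i^2\leqslant\KL(Q\|P)$. Put
\[
 U=\sum_i\eta_i^2/\pi_i,\qquad\Sigma=\sum_i(1-\pi_i).
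\]

Suppose first that $\Pi'\geqslant\Pi/2$. Let $\tilde P$ and $\tilde Q$ be the measures conditioned on
$\prod_iS_i$. They are product measures, and their $i$th factors are at Hellinger distance at most
$2\eta_i/\sqrt{\pi_i}$. The squared Hellinger distance is subadditive on products, so it is at most $4U$ for
$\tilde P,\tilde Q$. Hence $\tilde P(\Ec)\leqslant2\tilde Q(\Ec)+8U$, and
\[
 Q(\Ec)\geqslant\tfrac12\Pi\,\tilde Q(\Ec)\geqslant\tfrac14P(\Ec)-2\Pi U .
\]

Suppose now that $\Pi'<\Pi/2$. Then $\sum_i(\pi_i-\pi_i')_+/\pi_i>1/2$. The triangle inequality on $S_i$
and on its complement gives
\[
 \pi_i-\pi_i'\leqslant\min\bigl\{2\eta_i\sqrt{\pi_i},\ 2\eta_i\sqrt{1-\pi_i}+\eta_i^2\bigr\}
 \leqslant\eta_i\sqrt{8\pi_i(1-\pi_i)}+\eta_i^2 .
\]
By the Cauchy--Schwarz inequality, $1/2<\sqrt{8\Sigma U}+U$. This forces $128(1+\Sigma)U\geqslant1$, and so
$P(\Ec)/4\leqslant\Pi/4\leqslant32(1+\Sigma)\Pi U$.

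In both cases $Q(\Ec)\geqslant P(\Ec)/4-32(1+\Sigma)\Pi U$. Finally, let $\Pi_i=\Pi/\pi_i$. Then
$\Pi U=\sum_i\eta_i^2\Pi_i$, and $1+\Sigma\leqslant2+\ln(1/\Pi_i)\leqslant2\Pi_i^{-1/2}$ for each $i$. Thus
$(1+\Sigma)\Pi U\leqslant2\lambda\,\KL(Q\|P)$, which proves the lemma. \qed

\end{document}
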